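# The Speed Limit of Obstruction Map Construction in LEO Satellite Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A *low Earth orbit (LEO)* terminal learns its obstruction map from the tracks that its serving satellites draw across the sky. Emulations indicate that choosing satellites well completes the map sooner, but the best achievable speed has been unknown. We determine it for randomly arriving straight tracks, outside a narrow transition window. The speed is governed by the *crowding* κ, the number of the K visible satellites that share a heading. If κ is smaller than every inverse power of ln K, a rule that never consults the map attains the optimal trade-off between coverage and link quality, even against planners that know the entire future. Under homogeneous traffic, tracks of total area λ times the sky then cover at best a fraction $1-e^{-\lambda}+o(1)$, as they would with no choice at all. If κ is large, an online rule covers $\min\{\lambda,1\}-o(1)$. For isotropic tracks of length L in a sky of $n\le L^{O(1)}$ pixels, the optimal completion time is $\Theta((n/L)\ln L)$ for all $K\le L^{1-\eta}$ and falls to $\Theta(n/L)$ by $K=L\ln L$.**

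## I. Introduction

A satellite terminal observes the sky only along the links it uses. Each handover therefore decides both the quality of the next connection and the part of the environment that will be measured.

Zhang et al. [1] report that a Starlink *user terminal (UT)* needs 6 to 12 hours to map most of its field of view. They propose to exploit the tens of satellites in view, and their SkyBandit algorithm reduces this time to about 3 hours in emulation. Their analysis, however, concerns link rewards only. It leaves open how fast a map can be built, what this costs in link quality, and how much is gained by knowing the map or the future trajectories.

The difficulty is to limit what a planner can do. With $K$ satellites in each of $T$ rounds, it can search $K^T$ schedules for one whose tracks barely overlap. Bounded-difference inequalities are too weak for a union bound over so many schedules. Linear relaxations also fail: under homogeneous traffic with large $K$, giving weight $1/K$ to every offered track spreads coverage almost perfectly.

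We show that this freedom is nearly worthless until several visible satellites share a heading. The paper contains the following results.

- In Sec. III, we model map construction as covering the sky with tracks chosen from random menus, and we define crowding.
- In Sec. IV, we give **SkyPrice**, a rule that uses neither the current map nor future menus.
- In Sec. V, we prove that at low crowding **no planner does asymptotically better than SkyPrice**, for any weighting of coverage against link quality. We then locate the transition to perfect packing and find the order of the optimal completion time on both sides of it.
- In Sec. VI, we extend the upper bounds to satellites that stay visible for several rounds and state the limits of the results.

## II. Related Work

We know of no earlier result that determines the optimal speed of obstruction map construction.

**Obstruction Maps and Bandits:** Obstruction maps have been used to study scheduling and to identify serving satellites [2], [3]. Recent work models urban skylines [4] and estimates them from link observations [5]. Sleeping bandits [6], [7] control reward under changing availability but do not measure coverage.

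We do not use the regret theorem of [1], which fails as stated. Take two permanent arms with constant rewards 0.9 and 1. If the worse arm is played first and the single Gaussian draw is at most −1, the better arm is never tried, so the expected regret is linear.

**Coverage with Choices:** The formula $1-e^{-\lambda}$ for independently placed sets is classical [8]. A few choices per round can change a random process substantially [9], [10]. For online welfare maximization with general coverage valuations and i.i.d. arrivals, the best polynomial-time ratio to the offline optimum is $1-1/e$ unless NP = RP [11]. For uncrowded tracks we obtain the ratio $1-o(1)$, by bounding the offline optimum itself.

**Techniques:** Our counting follows the container method [12], [13]. The closest results we know are lower bounds for piercing lines in specially constructed point sets [14], [15], and mean-field bounds for lower tails [16]. Recovering a structure from a small sample of itself is an idea from [17]. The estimator in Lemma 2 is that of Efron and Thisted [18], analyzed in [19]; a guarantee of the same type appears in [20]. Lemma 1 is a form of the classical smoothing property of the X-ray transform [21].

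The new step is a relative-entropy potential whose maximizers consist entirely of exceptionally useful tracks. We show that a small sample of such tracks confines the others to a set that the traffic rarely visits.

## III. System Model and Problem Formulation

### A. System Model

The sky is a flat square torus $\Omega$ of area $n$, measured in pixels. A *track* is an $L\times1$ rectangle with a center $x$ and a heading $\theta\in\mathbb R/\pi\mathbb Z$, where $2\le L\le\sqrt n/4$. A bounded field of view is the case in which tracks occur in only part of $\Omega$. We write $|\cdot|$ for area or cardinality, and
$$Xf(\ell):=\frac1L\int_\ell f$$
for the average of $f$ over a track $\ell$.

In round $t=1,\dots,T$, the UT is offered a nonempty finite *menu* $\mathcal M_t$ of tracks, each with a mean link reward $q(\ell)\in[0,1]$. Different menus are independent and may have different laws. Within a menu, any dependence is allowed. We assume that there is a measure $\sigma$ on headings such that, for every $t$ and every measurable set $\mathcal A$ of tracks,
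$$\mathbf E|\mathcal M_t\cap\mathcal A|\le\mu(\mathcal A),\qquad \mu:=\frac{dx}{n}\times\sigma .$$
Define
$$K:=\max_t\mathbf E|\mathcal M_t|,\qquad \lambda:=\frac{TL}{n},\qquad \kappa:=\sup\{\sigma(I): I\text{ an arc of length }1/L\}.$$
Headings within $1/L$ of each other drift apart by at most one pixel along a track. Thus the *crowding* $\kappa$ counts satellites per resolvable heading. Note that
$$1\le K\le\sigma(\mathbb R/\pi\mathbb Z)\le4\kappa L. \tag{1}$$

Traffic is *homogeneous* if every menu consists of $K$ independent tracks with law $\mu/K$. It is *isotropic* if, in addition, headings are uniform, in which case $\kappa=K/(\pi L)$. With $d$ equally likely headings more than $1/L$ apart, $\kappa=K/d$.

### B. Problem Formulation

A *selection* $S$ contains at most one track from each menu. Let $U(S)$ be the uncovered part of the sky, and let $\mathrm{Cov}(S):=1-|U(S)|/n$. A policy chooses one track $\ell_t\in\mathcal M_t$ in every round. We distinguish three classes.

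- A **planner** sees all menus in advance and has unlimited computation.
- An **online** policy sees only the menus offered so far.
- A **map-blind** policy sees only the current menu and fresh random bits.

All three know the traffic law. The *load* and the mean reward of a policy are
$$\Lambda(x):=\sum_t\Pr(x\in\ell_t),\qquad \bar q:=\frac1T\sum_t\mathbf E\,q(\ell_t).$$
For a weight $\gamma\ge0$, its *value* is $\mathbf E\,\mathrm{Cov}+\gamma\bar q$. Varying $\gamma$ traces the trade-off between mapping and link quality.

## IV. The SkyPrice Algorithm

### A. The Poisson Program

The achievable pairs $(\Lambda,\bar q)$ form a convex set. This set is the same for all three classes, because a map-blind policy can draw $\ell_t$ from a planner's conditional law given $\mathcal M_t$. Let $\mathcal P^*$ be the supremum over this set of the concave function
$$\mathcal P(\Lambda,\bar q):=\frac1n\int(1-e^{-\Lambda})+\gamma\bar q .$$
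A map-blind policy misses $x$ with probability $\prod_t(1-\Pr(x\in\ell_t))\le e^{-\Lambda(x)}$. Its value is therefore at least $\mathcal P(\Lambda,\bar q)$.

### B. Satellite Selection

> **Algorithm 1: SkyPrice**
>
> **Input:** the traffic law, $T$, $\gamma$, and an integer $I\ge\lambda L$.
>
> Let $\Lambda_0$ be the load of any policy. For $i=0,\dots,I-1$:
> 1. Set the prices $y_i:=e^{-\Lambda_i}$.
> 2. Let $\pi_i$ be the rule that picks a track maximizing $\lambda Xy_i(\ell)+\gamma q(\ell)$, and let $\Lambda^{\pi_i}$ be its load.
> 3. Set $\Lambda_{i+1}:=\frac{i}{i+2}\Lambda_i+\frac2{i+2}\Lambda^{\pi_i}$.
>
> In each round, independently draw $i$ with probability $\frac{2(i+1)}{I(I+1)}$ and apply $\pi_i$.

The rule $\pi_i$ maximizes the linearization of $\mathcal P$ at the current iterate, so this is the Frank–Wolfe method. Its gap after $I$ steps is at most $2C_f/(I+2)$, where $C_f$ is the curvature constant [22, Thm. 1]. Every load has mean $\lambda$ and, by (1), is at most $4\lambda\kappa L$. Hence
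$$C_f\le\sup_{\Lambda,\Lambda'}\frac1n\int(\Lambda-\Lambda')^2\le8\lambda^2\kappa L,$$
and
$$\text{value of SkyPrice}\ \ge\ \mathcal P^*-16\lambda\kappa. \tag{2}$$

## V. Analytical Results

Throughout, $C$ denotes an absolute constant that may change between occurrences.

### A. The Speed Limit

**Theorem 1.** *There is an absolute constant $c\in(0,1)$ with the following property. Suppose $\kappa<1$, put $D:=\ln(1/\kappa)$, and let*
$$\varepsilon:=\min\left\{\exp\Big(-\frac{cD^2}{D+\ln K}\Big),\ \Big(\frac{\ln\ln(16K)}{D}\Big)^{1/4}\right\}. \tag{3}$$

*(a) Every planner satisfies*
$$\mathbf E\,\mathrm{Cov}\le\frac1n\int(1-e^{-\Lambda})+C(1+\lambda)\varepsilon .$$
*Consequently, for every $\gamma$, the value of SkyPrice is within $C(1+\lambda)\varepsilon$ of the best value of any planner.*

*(b) With probability at least $1-e^{-\varepsilon^2n/L}$, all selections simultaneously satisfy*
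$$\mathrm{Cov}(S)\le1-e^{-\lambda}+C(1+\lambda)\varepsilon .$$

*(c) For online policies, (a) also holds with $\varepsilon=\kappa^{1/5}$.*

*Proof.* We may assume that $\varepsilon$ is below a small absolute constant, chosen after $c$, and that $\lambda\le1/\varepsilon$. Otherwise the coverage bounds are trivial for large $C$. Put $b:=\ln(1/\varepsilon)$. The first four steps prove (a) and (b), and the fifth proves (c).

**1) The potential.** Fix a deterministic measurable function $y:\Omega\to[0,1]$. A *scale* is a number $r=2^{-j}\sqrt n$, with $j$ an integer, that lies in $[2,L]$. It divides $\Omega$ into a grid of square cells $Q$ of side $r$. A track covers at most a fraction $2/r$ of any cell.

Let $y_Q$ be the mean of $y$ on $Q$, let $u_Q(S):=|U(S)\cap Q|/|Q|$, and define
$$\Phi_r(S):=\sum_Q|Q|\,y_Q\ln\frac{y_Q}{u_Q(S)+\varepsilon}.$$
By the log-sum inequality, refining the grid cannot decrease $\Phi_r(S)$, and $\Phi_r(\emptyset)\le\int y\ln y$. The inequality $v\ln(v/v')\ge v-v'$ gives
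$$\Phi_r(S)\ge\int y-|U(S)|-\varepsilon n. \tag{4}$$
Let $w_S$ be the function equal to $y_Q/(u_Q(S)+\varepsilon)$ on $Q$. Since $\ln(1+v)\le v$, every $\ell\in S$ satisfies
$$\Phi_r(S)-\Phi_r(S\setminus\ell)\le\int_{\ell\cap U(S\setminus\ell)}w_S\le L/\varepsilon. \tag{5}$$

**2) Reduction to a price inequality.** Put $N_0:=\varepsilon^2n/L$. We will show that, with probability at least $1-e^{-N_0}$, every selection satisfies
$$|U(S)|\ge\int(y-y\ln y)-\sum_{\ell\in S}\int_\ell y-2(1+\lambda)\varepsilon n. \tag{6}$$
Taking $y\equiv e^{-\lambda}$ gives (b).

For (a), take $y=e^{-\Lambda}$. Then $\mathbf E\sum_t\int_{\ell_t}y=\int\Lambda y=-\int y\ln y$. The right side of (6) is at most $n$, so
$$\mathbf E|U(S)|\ge\int e^{-\Lambda}-2(1+\lambda)\varepsilon n-ne^{-N_0}.$$
By (1), $N_0\ge16\varepsilon^2L\ge4\varepsilon^2e^D$, which exceeds $b$ by (7) below. Hence $e^{-N_0}\le\varepsilon$. This proves the coverage bound in (a). The claim about SkyPrice follows from (2), because $\kappa\le\varepsilon$.

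**3) Confining a violation.** Put $k_*:=\lfloor D/40\rfloor$ and choose parameters as follows.

- If the first term attains the minimum in (3), set $J:=1$, $A:=1$ and $\Gamma:=1+(\ln K)/D$.
- Otherwise, let $J$ be the least positive integer with $2^{J-1}k_*\ge(\ln K)/40$, and set $A:=\varepsilon^{-3}$ and $\Gamma:=JA$.

In both cases $1\le A\le\Gamma$ and
$$\Gamma b\le cD. \tag{7}$$
In the first case this is an equality. In the second, $J\le C\ln\ln(16K)=C\varepsilon^4D$, so $\Gamma b\le C\varepsilon bD\le cD$.

For $1\le i\le J$, let $k_i:=2^{J-i}k_*$, and let $r_i$ be the scale in $[2^{10k_i},2^{10k_i+1})$. By (7), $D$ is large and $k_i\ge16b$. These scales exist: $k_1\le(D+\ln K)/20\le\ln(4L)/20$ and $L\ge e^D/4$, so $r_1\le L$.

Define
$$V_r(S):=\Phi_r(S)-\int y\ln y-\sum_{\ell\in S}\Big(\int_\ell y+2\varepsilon L\Big).$$
Call $S$ *$r$-tight* if $V_r(S)\ge V_r(S\setminus\ell)$ for every $\ell\in S$.

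Suppose a selection $S_0$ violates (6). Then $V_{r_1}(S_0)>\varepsilon n$ by (4). Successively let $S_i$ maximize $V_{r_i}$ over the subsets of $S_{i-1}$. Each $S_i$ is $r_i$-tight. Since the grids become finer, $V_{r_i}(S_i)>\varepsilon n$ for every $i$. As $V_{r_i}(\emptyset)\le0$, (5) gives
$$|S_i|\ge N_0\ge\varepsilon^3T.$$
In particular, with $N:=|S_J|$, we have $|S_i|\le AN$ for $1\le i\le J$.

Lemma 3 in the Appendix assigns to every family $F$ of at most $T$ tracks a set of tracks $\mathcal C_k(F)$, its *container*, with $\mu(\mathcal C_k(F))\le\kappa e^{20k}$. It also provides disjoint $F_i,G_i\subseteq S_i$ with
$$|F_i|+|G_i|\le f_i:=16bAN/k_i,\qquad S_i\setminus(F_i\cup G_i)\subseteq\mathcal C_{k_i}(F_i).$$
By (7), $\sum_if_i\le32bAN/k_*\le N/2$.

A violation therefore yields a *witness* $(F_1,G_1,\dots,F_J,G_J,R)$ with these properties:

- Its union is a selection, $F_i$ and $G_i$ are disjoint, and $|F_i|+|G_i|\le f_i$.
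- For $i\ge2$, each track of $F_i\cup G_i$ either appeared at an earlier stage or lies in $\mathcal C_{k_{i-1}}(F_{i-1})$. This set has measure at most $e^{40k_i}$.
- $R$ consists of $\lceil N/2\rceil$ new tracks in $\mathcal C_{k_J}(F_J)$. This set has measure at most $e^{-D/2}$.

**4) Counting witnesses.** Fix an integer $N$ with $N_0\le N\le T$. We bound the expected number of witnesses by summing over the rounds and menu positions of their tracks, and integrating from the last stage to the first.

New tracks come from distinct unused menus, which are independent of those already used. So, given the earlier stages, the expected number of ways to choose $j$ new tracks in a set $\mathcal C$ is at most $(T\mu(\mathcal C))^j/j!$. At the first stage it is at most $(TK)^j/j!$. There are at most $T$ old tracks, and each chosen track is assigned to $F_i$ or to $G_i$.

Set $B_1:=4TKe^{40k_1}$ and $B_i:=4Te^{40k_i}$ for $i\ge2$. Since $f_i\le B_i$, stage $i$ contributes a factor of at most
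$$\sum_{j\le f_i}\frac{B_i^j}{j!}\le\Big(\frac{eB_i}{f_i}\Big)^{f_i}.$$
We have $4eT/f_i\le\varepsilon^{-3}k_i\le e^{k_i}$. The product of these $J$ factors is therefore at most
$$\exp\Big(f_1\ln K+41\sum_ik_if_i\Big)=\exp\Big(16bAN\Big(\frac{\ln K}{k_1}+41J\Big)\Big)\le e^{C\Gamma bN}.$$
The set $R$ contributes at most
$$\big(2e\,\varepsilon^{-3}e^{-D/2}\big)^{\lceil N/2\rceil}\le e^{-DN/8}.$$
If $c$ is small enough, (7) bounds the expected number of witnesses by $e^{-DN/16}$. The sum over $N\ge N_0$ is at most $e^{-N_0}$, which proves (6).

**5) Online policies.** Now let $\varepsilon=\kappa^{1/5}$ and $y=e^{-\Lambda}$. Take the scale $r\in[4/\varepsilon,8/\varepsilon)$, which exists by (1). Let $S$ be the selection before round $t$, and define
$$f:=\mathbf 1_{U(S)}\,\frac{y_Q}{u_Q(S)+\varepsilon/2}\quad\text{on }Q.$$
One track lowers $u_Q$ by at most $\varepsilon/2$. By (5), round $t$ therefore raises $\Phi_r$ by at most $\int_{\ell_t}f$.

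The function $h:=f-y$ is independent of $\mathcal M_t$, has nonpositive cell averages, and satisfies $|h|\le2/\varepsilon$. Lemma 1 gives
$$\mathbf E\max_{\ell\in\mathcal M_t}(Xh(\ell))_+\le\Big(\mathbf E\int(Xh)_+^2\,d\mu\Big)^{1/2}\le\frac{C\sqrt{\kappa r}}{\varepsilon}\le C\varepsilon .$$
Summing over the rounds, the expected final potential is at most
$$\int y\ln y+\int\Lambda y+C\varepsilon\lambda n=C\varepsilon\lambda n .$$
Together with (4) and (2), this proves (c). □

### B. The Crowding Threshold

**Theorem 2.** *Consider a sequence of homogeneous traffic models with $\lambda$ bounded.*

*(a) If $\ln(1/\kappa)/\ln\ln(16K)\to\infty$, the optimal expected coverage of a planner is $1-e^{-\lambda}+o(1)$. For online policies, $\kappa\to0$ suffices.*

*(b) If $\kappa\to\infty$ and $L=o(\sqrt n)$, the optimal expected coverage is $\min\{\lambda,1\}-o(1)$, and an online policy attains it.*

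*Proof.* Always taking the first track of the menu covers at least $1-e^{-\lambda}$ in expectation. Theorem 1 and Jensen's inequality give the matching upper bounds in (a).

In (b), the upper bound follows by comparing areas. For the lower bound, fix a small $\delta>0$. Some arc of length $\delta/L$ has $\sigma$-mass at least $\delta\kappa/2$. Pack all but a fraction $o(1)$ of the sky with disjoint $L\times1$ *slots* whose common heading lies in this arc.

Say that a track *fits* a slot if its heading is in the arc and its center is in the concentric $\delta L\times\delta$ rectangle. It then covers a fraction $1-O(\delta)$ of the slot. The policy takes a track that fits an unused slot whenever one is offered.

While at least $\delta n/L$ slots are unused, a menu contains such a track with probability at least $1-e^{-\delta^4\kappa/2}=1-o(1)$. The expected coverage is thus at least $\min\{\lambda,1\}-O(\delta)-o(1)$. Let $\delta\to0$. □

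The threshold lies at $K\approx d$ for $d$ separated headings, and at $K\approx L$ for isotropic traffic. In units of $n/L$ rounds, 80% coverage takes $\ln5\approx1.61$ below the threshold and $0.8$ above it.

### C. Completion Time

Call the map *complete* when the uncovered area is less than one pixel.

**Theorem 3.** *Fix $\eta\in(0,1)$ and $a>2$. Consider isotropic traffic with $n\le L^a$ and $L\to\infty$.*

*(a) If $K\le L^{1-\eta}$, then with probability $1-o(1)$ the least number of rounds in which any planner can complete the map is $\Theta((n/L)\ln L)$. This order is attained without any choice.*

*(b) If $K\ge L\ln L$, an online policy completes the map in $O(n/L)$ expected rounds, which is optimal.*

*Proof.* In (a), $D\ge\eta\ln L$ and $D+\ln K=\ln(\pi L)$. Hence (3) gives $\varepsilon\le L^{-c'}$ for a constant $c'=c'(\eta)\in(0,1)$. Take $T=\lfloor (c'/2)(n/L)\ln L\rfloor$. By Theorem 1(b), with probability $1-o(1)$ every selection leaves uncovered an area of at least
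$$n\big(L^{-c'/2}-CL^{-c'}\ln L\big)>1 .$$
Conversely, always taking the first track gives $\mathbf E|U|\le ne^{-\lambda}$. This is at most $1/n$ once $\lambda\ge2\ln n$, so Markov's inequality gives the upper bound.

For (b), partition the sky into $O(n/L)$ equal horizontal boxes with length in $[L/4,L/2]$ and height in $[1/4,1/2]$. A track contains a box if its heading is within $1/(4L)$ of horizontal and its center lies in the concentric $(L/4)\times(1/4)$ rectangle. The policy takes such a track for an unfinished box whenever possible.

With $j$ boxes unfinished, each offered track qualifies with probability $j/(32\pi n)$. The expected wait is therefore at most $1+32\pi n/(Kj)$. Summing over $j$ gives $O(n/L+(n\ln n)/K)=O(n/L)$. By area, at least $(n-1)/L$ rounds are always needed. □

## VI. Deployment Considerations

**Sources of acceleration.** A policy can gain by moving load toward rarely visited sky, or by arranging individual tracks so that they do not overlap. SkyPrice obtains the first gain optimally, and Theorem 1 excludes the second at low crowding. A Walker shell crosses a given sky point in at most two headings. This suggests that a constellation with few inclinations and many visible satellites lies on the crowded side, where packing parallel tracks is worthwhile.

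**Persistent satellites.** Suppose that, instead of independent menus, the offered tracks form independent *passes* of at most $P$ tracks each, with the same intensity bound. The coverage bounds in Theorem 1(a) and (b) still hold, with constants depending on $P$.

To see this, in Steps 3 and 4 call a track old once another track of its pass has been chosen. There are at most $PT$ old tracks. Choose $c$ so that $P\sum_if_i\le N/2$, and let $R$ consist of $\lceil N/(2P)\rceil$ tracks from distinct new passes. Then $R$ contributes $e^{-DN/(8P)}$, and the other factors change only in their constants.

**Limits of the results.** The constants are large, so the theorems give no numerical prediction for today's 123×123 map, and we report no emulation. Curved tracks, fully deterministic ephemerides and inference of unobserved pixels are outside the model. For planners, a factor $(\ln K)^{\omega(1)}$ separates the two regimes of Theorem 2. We do not know whether $\kappa\to0$ alone suffices, as it does for online policies. The optimum at constant $\kappa$ also remains open.

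## VII. Conclusion

For random straight tracks, the value of satellite selection depends on how many visible satellites share a heading. At low crowding, a concave program describes the entire trade-off between coverage and link quality, and neither the current map nor the future improves on it. At high crowding, tracks can be packed almost perfectly online. For isotropic traffic, crossing the threshold shortens the optimal completion time by a factor of order $\ln L$.

## Appendix

**Lemma 1.** *If a bounded function $h$ has nonpositive average on every cell at scale $r$, then*
$$\int(Xh)_+^2\,d\mu\le C\kappa r\|h\|_\infty^2 .$$

*Proof.* Let $\|\cdot\|$ be the norm of $L^2(dx/n)$. Subtracting the cell averages increases $h$ pointwise and does not increase $\|h\|$. It therefore suffices to assume zero cell averages and to prove $\int(Xh)^2d\mu\le C\kappa r\|h\|^2$.

For a fixed heading $\theta$, the operator $X$ is a convolution. Its Fourier multiplier at a frequency $\xi\ne0$ has modulus at most
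$$\min\Big\{1,\frac1{\pi L|\xi\cdot(\cos\theta,\sin\theta)|}\Big\}\le\min\Big\{1,\frac1{L|\xi|\operatorname{dist}(\theta,\theta_\xi)}\Big\},$$
where $\theta_\xi$ is the heading perpendicular to $\xi$. Divide the headings into arcs of length $1/L$, starting from $\theta_\xi$. The $\sigma$-integral of the squared multiplier is at most
$$2\kappa\sum_{j\ge0}\min\{1,(j|\xi|)^{-2}\}\le C\kappa(1+1/|\xi|).$$
By Parseval's identity,
$$\int(Xh)^2d\mu\le C\kappa\sum_{\xi\ne0}|\hat h(\xi)|^2(1+1/|\xi|).$$
The Poincaré inequality on each cell gives $|\langle h,v\rangle|\le Cr\|h\|\|\nabla v\|$ for smooth $v$. By duality, $\sum_{\xi\ne0}|\hat h(\xi)|^2/|\xi|^2\le Cr^2\|h\|^2$. The Cauchy–Schwarz inequality then gives $\sum_{\xi\ne0}|\hat h(\xi)|^2/|\xi|\le Cr\|h\|^2$. □

For a family $F$ of tracks, let $m_F(x)$ be the number of its members that contain $x$.

**Lemma 2.** *For $s\in(0,1)$ and an integer $k\ge2$, let*
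$$\varphi(j):=(-1)^js\sum_{i=0}^{k-1}(1-s)^i\binom ij .$$
*Then $|\varphi|\le2^k$, $\varphi(j)=0$ for $j\ge k$, and the following hold.*

*(a) For every integer $m\ge0$,*
$$\big|\mathbf E\varphi(\mathrm{Bin}(m,s))-\mathbf 1[m=0]\big|\le e^{-sk/2}.$$

*(b) Let $\nu$ be a probability measure on $\Omega$, and let $S$ be a finite family of tracks, each of $\nu$-measure at most $2/r$. Let $F$ contain each track of $S$ independently with probability $s$. For any fixed bounded function $w$, the standard deviation of $Z(F):=\int w\,\varphi(m_F)\,d\nu$ is at most $4^k\|w\|_\infty/\sqrt r$.*

*Proof.* The first two claims are immediate. For (a), put $\rho(z):=\frac{(1-s)(1-z)}{1-(1-s)z}$, so that $1-\rho=\frac{s}{1-(1-s)z}$. Then
$$\sum_{m\ge0}z^m\,\mathbf E\varphi(\mathrm{Bin}(m,s))=\sum_j\frac{\varphi(j)(sz)^j}{(1-(1-s)z)^{j+1}}=(1-\rho)\sum_{i<k}\rho^i=1-\rho^k .$$
On $|z|=1$ we have $|1-(1-s)z|^2=s^2+(1-s)|1-z|^2$, so $|\rho|^2\le1-s$. By Cauchy's estimate, every Taylor coefficient of $\rho^k$ has modulus at most $e^{-sk/2}$.

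For (b), removing a track $\ell\in F$ changes $Z$ by at most $2^{k+1}\|w\|_\infty\,\nu(\ell\cap\{m_F\le k\})$. Each of these measures is at most $2/r$, and their sum over $\ell\in F$ is at most $k$. The Efron–Stein inequality gives
$$\operatorname{Var}Z\le\mathbf E\sum_{\ell\in F}\big(Z(F)-Z(F\setminus\ell)\big)^2\le\frac{8k\,4^k\|w\|_\infty^2}{r}\le\frac{16^k\|w\|_\infty^2}{r}.\qquad\square$$

**Lemma 3.** *Fix $y$ as in Theorem 1. Let $\varepsilon=e^{-b}$ be below a small absolute constant, and let $\lambda\le1/\varepsilon$. Let $k\ge16b$ be an integer and $r\in[2^{10k},2^{10k+1})$ a scale. There is a deterministic map $F\mapsto\mathcal C_k(F)$, defined on families of at most $T$ tracks, with the following properties.*

*(a) $\mu(\mathcal C_k(F))\le\kappa e^{20k}$ for every $F$.*

*(b) Every $r$-tight selection $S$ has disjoint subsets $F,G$ with $|F|+|G|\le16b|S|/k$ and $S\setminus(F\cup G)\subseteq\mathcal C_k(F)$.*

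*Proof.* Put $s:=8b/k\le1/2$ and take $\varphi$ from Lemma 2. Its bias is at most $e^{-sk/2}=\varepsilon^4$.

Say that $\ell'$ is *near* $\ell$ if $|\ell\cap\ell'|>L/r$. In particular, every track is near itself. Let $m_F^\ell(x)$ count the tracks of $F$ that contain $x$ and are not near $\ell$. Let $v_Q$ be the mean of $\varphi(m_F)$ on $Q$, and define
$$\hat w:=\frac{y_Q}{(v_Q)_++\varepsilon}\ \text{ on }Q,\qquad \hat g(\ell):=X\big[\hat w\,\varphi(m_F^\ell)\big](\ell),$$
$$\mathcal C_k(F):=\{\ell:\hat g(\ell)\ge Xy(\ell)+\varepsilon\}.$$

**The container is small.** Two unit-width strips at angle $\alpha$ meet in area $1/|\sin\alpha|$. Since $\sqrt n\ge4L$, two tracks cannot meet a second time around the torus. Hence a track near a given $\ell'$ has heading within $Cr/L$ of that of $\ell'$, and its center lies in a region of area $CLr$. The tracks near some member of $F$ therefore have $\mu$-measure at most
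$$T\cdot C\kappa r\cdot\frac{Lr}{n}=C\lambda\kappa r^2 .$$

Any other track in $\mathcal C_k(F)$ satisfies $Xh(\ell)\ge\varepsilon$, where $h:=\hat w\varphi(m_F)-y$. The average of $h$ on $Q$ is $y_Qv_Q/((v_Q)_++\varepsilon)-y_Q\le0$, and $|h|\le2^{k+1}/\varepsilon$. By Lemma 1 and Markov's inequality, these tracks have measure at most $C\kappa r4^k\varepsilon^{-4}$.

Since $\lambda\le1/\varepsilon\le e^{k/16}$, the two bounds sum to at most $C\kappa e^{14k}\le\kappa e^{20k}$. This proves (a).

**The container captures $S$.** Let $S$ be $r$-tight and let $\ell\in S$. We have $U(S\setminus\ell)\subseteq\{m_S^\ell=0\}$, so tightness and (5) give
$$g(\ell):=X\big[w_S\mathbf 1[m_S^\ell=0]\big](\ell)\ge Xy(\ell)+2\varepsilon. \tag{8}$$

Form $F$ by keeping each track of $S$ independently with probability $s$. Expectations below refer only to this sampling. Define
$$\tilde w:=\frac{y_Q}{(\mathbf Ev_Q)_++\varepsilon}\ \text{ on }Q,\qquad \tilde g(\ell):=X\big[\tilde w\,\varphi(m_F^\ell)\big](\ell).$$
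The map $v\mapsto y_Q/(v_++\varepsilon)$ is bounded by $1/\varepsilon$ and is $\varepsilon^{-2}$-Lipschitz. Lemma 2(a) gives $|\mathbf Ev_Q-u_Q(S)|\le\varepsilon^4$, and hence $|\tilde w-w_S|\le\varepsilon^2$. A second application gives
$$|\mathbf E\tilde g(\ell)-g(\ell)|\le\varepsilon^3+\varepsilon^2\le\varepsilon/2. \tag{9}$$

Note that $4^k/\sqrt r\le8^{-k}$. Lemma 2(b), with $\nu$ uniform on $Q$, gives $\mathbf E|v_Q-\mathbf Ev_Q|\le8^{-k}$. Therefore
$$\mathbf E|\hat g(\ell)-\tilde g(\ell)|\le2^k\varepsilon^{-2}8^{-k}.$$
Now apply Lemma 2(b) with $\nu$ uniform on $\ell$, to the tracks of $S$ that are not near $\ell$. It gives
$$\mathbf E|\tilde g(\ell)-\mathbf E\tilde g(\ell)|\le\varepsilon^{-1}8^{-k}.$$
By (8), (9) and Markov's inequality,
$$\Pr\big(\ell\notin\mathcal C_k(F)\big)\le\Pr\big(|\hat g(\ell)-\mathbf E\tilde g(\ell)|>\varepsilon/2\big)\le4\varepsilon^{-3}4^{-k}\le1/k\le s .$$
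Let $G:=S\setminus(F\cup\mathcal C_k(F))$. Then $\mathbf E(|F|+|G|)\le2s|S|=16b|S|/k$, so some outcome satisfies (b). □

## References

[1] Q. Zhang, Z. Huang, J. Zhao, A. Ahangarpour, and J. Pan, "Faster Exploration and Exploitation for Communication Environment Awareness in Starlink."

[2] H. B. Tanveer, M. Puchol, R. Singh, A. Bianchi, and R. Nithyanand, "Making Sense of Constellations: Methodologies for Understanding Starlink's Scheduling Algorithms," in *CoNEXT Companion*, 2023.

[3] A. Ahangarpour, J. Zhao, and J. Pan, "Trajectory-based Serving Satellite Identification with User Terminal's Field-of-View," in *Workshop on LEO Networking and Communication*, 2024.

[4] J. Lee and F. Baccelli, "The Skyline Process: Quantifying Sky Visibility in 3D Urban Environments," arXiv:2603.26072, 2026.

[5] M. Corici, M. Zaboub, F. Eichhorn, and H. Buhr, "Learning the LoS Skyline from LEO Satellite Observations for Proactive Handover," arXiv:2608.00125, 2026.

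[6] R. Kleinberg, A. Niculescu-Mizil, and Y. Sharma, "Regret Bounds for Sleeping Experts and Bandits," *Machine Learning*, vol. 80, 2010.

[7] Z. Huang, B. Hu, and J. Pan, "Worst-Case Regret Bounds for Combinatorial Thompson Sampling in Sleeping Semi-Bandits," arXiv:2605.09277, 2026.

[8] P. Hall, *Introduction to the Theory of Coverage Processes*. Wiley, 1988.

[9] Y. Azar, A. Broder, A. Karlin, and E. Upfal, "Balanced Allocations," *SIAM J. Comput.*, vol. 29, 1999.

[10] T. Müller and R. Spöhel, "A Geometric Achlioptas Process," arXiv:1510.07428, 2015.

[11] M. Kapralov, I. Post, and J. Vondrák, "Online Submodular Welfare Maximization: Greedy Is Optimal," in *SODA*, 2013.

[12] J. Balogh, R. Morris, and W. Samotij, "Independent Sets in Hypergraphs," *J. Amer. Math. Soc.*, vol. 28, 2015.

[13] D. Saxton and A. Thomason, "Hypergraph Containers," *Invent. Math.*, vol. 201, 2015.

[14] J. Balogh and W. Samotij, "An Efficient Container Lemma," arXiv:1910.09208, 2019.

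[15] I. Hoshen and W. Samotij, "Optimal Lower Bounds for Epsilon-Nets for Lines in the Plane," arXiv:2608.11457, 2026.

[16] G. Kozma and W. Samotij, "Lower Tails via Relative Entropy," arXiv:2104.04850, 2021.

[17] J. Katz and L. Trevisan, "On the Efficiency of Local Decoding Procedures for Error-Correcting Codes," in *STOC*, 2000.

[18] B. Efron and R. Thisted, "Estimating the Number of Unseen Species: How Many Words Did Shakespeare Know?" *Biometrika*, vol. 63, 1976.

[19] A. Orlitsky, A. T. Suresh, and Y. Wu, "Optimal Prediction of the Number of Unseen Species," *PNAS*, vol. 113, 2016.

[20] A. Moitra and M. Saks, "A Polynomial Time Algorithm for Lossy Population Recovery," in *FOCS*, 2013.

[21] F. Natterer, *The Mathematics of Computerized Tomography*. Wiley, 1986.

[22] M. Jaggi, "Revisiting Frank-Wolfe: Projection-Free Sparse Convex Optimization," in *ICML*, 2013.
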